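# A Short Proof of Asymptotic Optimality for the Actor-Simulator

Claude

*Autonomous unpublished manuscript*

## Abstract

The Actor-Simulator of Zheng, Xie, Ryzhov and Choy calibrates a digital twin by maximum likelihood and optimizes it under an uncertainty penalty. Their main theorem states that the resulting policies are asymptotically optimal for the physical system. This paper gives a short proof whose only tool beyond elementary integration theory is Birkhoff's ergodic theorem. The original argument shows that the penalty dominates the model error. We use only that the penalty vanishes, and compare the two systems for all policies at once by a change of measure. Consistency of the estimator, which the original proof imports, is proved directly. The argument covers the theorem as printed, as well as the continuous-parameter setting in which the original proof operates.

## 1 Introduction

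Control problems in biomanufacturing combine nonlinear dynamics with scarce data, so policies are often computed on a digital twin of the physical system. The basic theoretical question is whether these policies become optimal for the physical system as data accumulate.

Zheng et al. (2025), cited below as ZXRC, answer this question for their Actor-Simulator algorithm in their Theorem 4. Their proof is based on pessimism. A telescoping identity expresses the error of the twin through the physical value function. A weighted Pinsker inequality bounds that error by the penalty, so the penalized twin underestimates the value of a policy. An imported consistency theorem then makes the penalty vanish.

Pessimism is not needed for this conclusion. At a fixed time, the difference between the expected rewards of the two systems is the integral of a function of the trajectory. This function is the same for every policy, and it tends to zero as the parameter estimate converges. The two objectives therefore become uniformly close, and a maximizer of one nearly maximizes the other.

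Our contributions are the following.

1. We prove the convergence theorem from two short lemmas, without invoking any result of ZXRC.
2. We analyze the algorithm as stated, with the penalty computed from the previous policy. The proof in ZXRC computes it from the policy being evaluated. We also recover that variant.
3. We show by example that neither of two bounds used in the original proof can be dropped from our continuous-parameter result.

Section 2 discusses earlier work, and Section 3 describes the model. Section 4 states the two lemmas and relates our hypotheses to those of ZXRC. Section 5 gives the convergence results, Section 6 the examples, and Section 7 concludes. The entire proof of the main theorem is in Appendix A.

## 2 Related Work

Three lines of research bear on our argument.

**Model-Based Reinforcement Learning.** The proof in ZXRC combines the analysis of Yu et al. (2020) with an inequality of Bolley and Villani (2005). We know of no other proof of their theorem. Choy and Xie (2026) study a different, finite-horizon Actor-Simulator with a bias-corrected objective. Dann et al. (2026) bound the error of a learned simulator uniformly over policies under a coverage condition. Our change of measure is the standard per-decision importance sampling identity (Precup et al., 2000).

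**Estimation and Control.** Optimizing a model at an estimated parameter is a classical principle (Mandl, 1974). The closest precedent for our Lemma 2 is Kara and Yüksel (2020, proof of Theorem 2.5). They prove that discounted costs converge uniformly over policies, one time step at a time, and we follow this outline. Their setting has no penalty and assumes continuity in the action. They also show that pointwise convergence of transition kernels is not sufficient in general.

**Consistency of Maximum Likelihood.** The covering argument in our Lemma 1 is due to Wald (1949); see Douc et al. (2013, Appendix B) for ergodic data. It normally requires an integrable upper bound on the log-likelihood. ZXRC do not list such a bound among their assumptions, and they cite Tinkl (2013) for consistency. We create one by adding a telescoping correction built from a supremum of partial sums. This device is familiar from Loynes (1962) and Garsia (1965).

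## 3 Overview and Problem Description

Section 3.1 fixes the model, and Section 3.2 recalls the algorithm of ZXRC.

### 3.1 Markov Decision Process Formulation

The state space $\mathcal S$ and action space $\mathcal A$ are compact subsets of Euclidean spaces. The reward satisfies $0\le r(s,a)\le r^{\max}$, the discount factor is $\gamma\in(0,1)$, and the initial law is $\mu_0$. Transitions have densities $\mu(s'\mid s,a;\beta)$ with respect to a fixed measure, where $\beta\in\mathbb B\subset\mathbb R^d$. For $y=(s,a,s')$, write $\ell(y;\beta)=\log\mu(s'\mid s,a;\beta)$. All functions and kernels are measurable.

The physical system has parameter $\beta^\star\in\mathbb B$. A policy is a probability kernel $\pi(\mathrm da\mid s)$, and $\mathbb E^\pi_\beta$ denotes expectation under policy $\pi$ and parameter $\beta$. The physical objective is

$$J(\pi)=\sum_{t\ge0}\gamma^t\,\mathbb E^\pi_{\beta^\star}[r(s_t,a_t)].$$

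Let $V^\pi(s)$ be the same quantity started from $s$, so that $0\le V^\pi\le H:=r^{\max}/(1-\gamma)$. Let $\pi^\star$ maximize $J$ over a given class $\Pi$.

### 3.2 Joint Calibration and Optimization

For a parameter $\beta$ and a policy $\sigma$, the Kullback-Leibler divergence and the uncertainty function are

$$D(s,a;\beta)=\int\big[\ell(s,a,s';\beta^\star)-\ell(s,a,s';\beta)\big]\,\mu(\mathrm ds'\mid s,a;\beta^\star),$$

$$u(s,a;\beta,\sigma)=\Big[2\Big(1+\log\int e^{V^\sigma(s')^2}\mu(\mathrm ds'\mid s,a;\beta)\Big)D(s,a;\beta)\Big]^{1/2}.$$

The main proof uses only one property of $u$, which follows from $0\le V^\sigma\le H$:

$$0\le u(s,a;\beta,\sigma)\le\sqrt{2(1+H^2)\,D(s,a;\beta)}.\tag{1}$$

For a weight $\lambda\ge0$, the objective of the penalized twin is

$$\tilde J(\pi;\beta,\sigma)=\sum_{t\ge0}\gamma^t\,\mathbb E^\pi_\beta\big[r(s_t,a_t)-\lambda u(s_t,a_t;\beta,\sigma)\big].$$

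Starting from $s_0\sim\mu_0$, $\hat\beta_0\in\mathbb B$ and $\hat\pi_0\in\Pi$, iteration $n$ of the Actor-Simulator has three steps.

1. **Digital Twin Calibration.** Choose $a_{n-1}$ to maximize $u(s_{n-1},\cdot\,;\hat\beta_{n-1},\hat\pi_{n-1})$, and observe the physical transition $Y_n=(s_{n-1},a_{n-1},s_n)$.
2. **Model Estimation.** Choose $\hat\beta_n$ to maximize $\sum_{i\le n}\ell(Y_i;\cdot)$ over $\mathbb B$.
3. **Policy Optimization.** Choose $\hat\pi_n$ to maximize $\tilde J(\cdot\,;\hat\beta_n,\hat\pi_{n-1})$ over $\Pi$.

As in the convergence analysis of ZXRC, $u$ is evaluated exactly and the maxima are taken to be attained.

## 4 The Actor-Simulator: Properties of the Steps

We need one fact about estimation and one about optimization.

### 4.1 Model Estimation

Let $\mathcal L(\beta)=\mathbb E[\ell(Y_1;\beta)]$. ZXRC define $\mathcal L$ through the discounted occupancy measure, which for a stationary trajectory is the law of a single transition.

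**Assumption 1 (Regularity Conditions).**

- (a) The observed sequence $(Y_i)$ is stationary and ergodic.
- (b) $\mathbb B$ is compact, and $\ell(y;\cdot):\mathbb B\to\mathbb R$ is continuous for each $y$.
- (c) $\mathcal L(\beta^\star)$ is finite, and $-\infty\le\mathcal L(\beta)<\mathcal L(\beta^\star)$ for $\beta\ne\beta^\star$.
- (d) Almost surely, $\limsup_n\sup_{\beta\in\mathbb B}\frac1n\sum_{i\le n}\ell(Y_i;\beta)\le\mathcal L(\beta^\star)$.

These conditions are contained in Assumption 1(a–d) of ZXRC. As in their Lemma 1 and Theorem 3, they are hypotheses on the observed trajectory. Neither paper derives them from the calibration rule.

**Lemma 1.** *Under Assumption 1, $\hat\beta_n\to\beta^\star$ almost surely.*

### 4.2 Policy Optimization

**Definition 1.** A class $\Pi$ is *dominated* if some kernel $\rho$ with $\sup_s\rho(\mathcal A\mid s)<\infty$ satisfies $\pi(\cdot\mid s)\le\rho(\cdot\mid s)$ for all $s$ and all $\pi\in\Pi$.

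Examples are a single policy, all policies on a finite action space, and any class with uniformly bounded densities.

**Assumption 2.** At least one of the following holds.

- (R1) $\ell$ is bounded and $\Pi$ is dominated.
- (R2) $\ell$ is jointly continuous in $(s,a,s',\beta)$.
- (R3) $\beta^\star$ is an isolated point of $\mathbb B$.

This assumption adds nothing to what ZXRC use. Their condition (d) requires $\mathcal L(\beta^\star)>\sup_{\beta\notin G}\mathcal L(\beta)$ for every compact $G$ containing $\beta^\star$. It has two readings, and we cover both.

*The printed form.* Taking $G=\{\beta^\star\}$ gives a positive gap between $\mathcal L(\beta^\star)$ and all other values of $\mathcal L$. Their condition (e) bounds $\|\nabla\ell\|$ near $\beta^\star$ by an integrable function $L$, so $|\mathcal L(\beta)-\mathcal L(\beta^\star)|\le\|\beta-\beta^\star\|\,\mathbb E[L]$ there. Together these facts force (R3).

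*The neighborhood form.* Presumably $G$ is meant to range over compact neighborhoods of $\beta^\star$. This is the substantive case, since it allows $\beta^\star$ to lie in a continuum of parameters. The original proof relies here on two bounds. Its Appendix C takes $\ell$ to be bounded, attributing this to continuity. Its Appendix D treats $\pi(a\mid s)$, for every $\pi\in\Pi$, as a number at most one that is integrated against $\mathrm da$. These bounds give (R1). If continuity is understood jointly, which would justify the first bound, then (R2) holds and $\Pi$ may be arbitrary.

**Lemma 2.** *Let Assumptions 1(b) and 2 hold. If $\beta_n\to\beta^\star$ in $\mathbb B$, then for any policies $\sigma_n$,*

$$\sup_{\pi\in\Pi}\big|\tilde J(\pi;\beta_n,\sigma_n)-J(\pi)\big|\to0.$$

## 5 Convergence Analysis

Lemma 2 is deterministic, so it applies along every sample path on which the estimator converges. This gives the main result, proved in Appendix A.

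**Theorem 1.** *Under Assumptions 1 and 2, for every $\lambda\ge0$, the policies of the Actor-Simulator satisfy*

$$\lim_{n\to\infty}J(\hat\pi_n)=J(\pi^\star)\quad\text{almost surely.}$$

By Section 4, the printed hypotheses of Theorem 4 of ZXRC imply Assumptions 1 and 2. So does the neighborhood form, together with the bounds used in their proof. Theorem 1 therefore contains their theorem in both cases. It also removes their mixing assumption and their restriction $\lambda\ge\gamma$. Table 1 compares the two arguments.

*Table 1: Ingredients of the two proofs.*

| Step | ZXRC | This paper |
|---|---|---|
| Consistency | Cited from Tinkl (2013) | Proved from the ergodic theorem |
| Telescoping identity for values | Cited from Yu et al. (2020) | Not used |
| Penalty dominates model error | Via Bolley and Villani (2005) | Not used |
| Penalized twin is pessimistic | Separate lemma | Not used |
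| Passage to the limit | Bounded convergence | Change of measure and bounded convergence |

The inequalities in Appendix D of ZXRC concern $\tilde J(\pi;\hat\beta_n,\pi)$, in which each policy is charged its own penalty. For completeness we recover this variant too, with no condition on $\Pi$. It plays no role in Theorem 1 and is proved in Appendix B.

**Theorem 2.** *Let Assumption 1 hold, let $\ell$ be bounded, and let $\lambda\ge\gamma$. If $\hat\pi_n$ maximizes $\pi\mapsto\tilde J(\pi;\hat\beta_n,\pi)$ over $\Pi$, then $J(\hat\pi_n)\to J(\pi^\star)$ almost surely.*

## 6 Counterexamples

Neither half of (R1) can be deleted from Theorem 1. In both examples below, $\lambda>0$, $\mathbb B=[-\frac12,\frac12]$ and $\beta^\star=0$. The class $\Pi$ consists of the policies $\pi_a$ that always play action $a$. The claims are verified in Appendix C.

### 6.1 Unbounded Log-Likelihood

Let $s=(x,z)\in[0,1]^2$ with $\mu_0$ uniform, and let $\mathcal A=\{0,1\}$ and $r(s,a)=a$. With $\Phi$ the standard normal distribution function, put

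$$m(x)=3x^{-1/4},\qquad T(x)=\tfrac14x^{-3/4}-1,\qquad \xi=\Phi^{-1}(z),$$

replacing infinite boundary values by zero. Define

$$\ell(s,a,s';\beta)=\beta m(x)\xi'-\tfrac12\beta^2m(x)^2+\log\big(1+a\beta^2T(x')\big).$$

Here $\Pi$ is dominated, and all seven regularity conditions of ZXRC hold in the neighborhood form. Yet $J(\hat\pi_n)=0$ for all $n\ge1$, while $J(\pi^\star)=1/(1-\gamma)$. The neighborhood form of the theorem is thus false without some further bound.

### 6.2 An Undominated Policy Class

Fix a small $p\in(0,\frac14]$. Let $\mathcal S=\{0,1\}$, $\mu_0(1)=p$ and $\mathcal A=[0,1]$. Put $r(s,0)=2$ and $\varphi(0,\beta)=0$. For $a>0$, put $r(s,a)=s/p$ and $\varphi(a,\beta)=(1-|\beta/a-1|)_+$. Define

$$\mu(1\mid s,a;\beta)=p+\beta^2+\tfrac14(1-s)\varphi(a,\beta).$$

Here $\ell$ is bounded. With suitable tie-breaking, Assumption 1 holds but $J(\hat\pi_n)=\frac12J(\pi^\star)$ infinitely often. This example concerns conditions (a–d), which ZXRC identify as the ones their convergence analysis needs. It does not satisfy their Hessian condition (g).

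## 7 Conclusions

Asymptotic optimality of the Actor-Simulator follows from consistency of the estimator and uniform convergence of the objective. The form of the penalty enters only through (1), so the proof applies to any nonnegative penalty bounded by a constant multiple of $\sqrt D$. We have not addressed convergence rates or the plug-in approximation of $u$ that ZXRC use in computations.

## Appendix A: Proof of Theorem 1

We use Birkhoff's (1931) theorem in the following standard form. If $(Y_i)$ is stationary and ergodic, $X_k=F(Y_k,Y_{k+1},\dots)$ for a measurable $F$, and $\mathbb E[X_1^+]<\infty$, then $\frac1n\sum_{k\le n}X_k\to\mathbb E[X_1]\in[-\infty,\infty)$ almost surely.

### A.1 Supporting Lemmas

**Proof of Lemma 1.** Define random functions on $\mathbb B$ by

$$h_k=\ell(Y_k;\cdot)-\ell(Y_k;\beta^\star),\qquad g_k=\sup_{N\ge k}\sum_{k\le i<N}(h_i-1),\qquad f_k=h_k+g_{k+1}-g_k.$$

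The empty sum gives $g_k\ge0$. By Assumption 1(d) and Birkhoff's theorem at $\beta^\star$, almost surely all but finitely many of the sums defining $g_1$ are negative throughout $\mathbb B$. Hence $g_1$ is a maximum of finitely many continuous functions, and by stationarity so is each $g_k$. Thus $f_k$ is continuous, and $f_k\le1$ because $g_k\ge h_k-1+g_{k+1}$. Moreover,

$$\sum_{k\le n}f_k=\sum_{k\le n}h_k+g_{n+1}-g_1.\tag{2}$$

Since $\hat\beta_n$ maximizes the likelihood, $\sum_{k\le n}h_k(\hat\beta_n)\ge0$. Therefore

$$\sum_{k\le n}f_k(\hat\beta_n)\ge-\max_{\mathbb B}g_1\quad\text{for all }n.\tag{3}$$

Fix $b\ne\beta^\star$, evaluate (2) at $b$, and divide by $n$. The last two terms vanish in probability, because $g_{n+1}(b)$ has the law of $g_1(b)$. Birkhoff's theorem and Assumption 1(c) then give $\mathbb E[f_1(b)]=\mathbb E[h_1(b)]<0$.

As $f_1$ is continuous and at most 1, monotone convergence yields a neighborhood $O$ of $b$ in $\mathbb B$ with $\mathbb E[\sup_Of_1]<0$. By Birkhoff's theorem, $\sum_{k\le n}\sup_Of_k\to-\infty$ almost surely. In view of (3), $\hat\beta_n$ lies in $O$ only finitely often. For each integer $j\ge1$, finitely many such neighborhoods cover the compact set $\{\beta\in\mathbb B:\|\beta-\beta^\star\|\ge1/j\}$. Hence $\hat\beta_n\to\beta^\star$ almost surely. ∎

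When $\ell$ is bounded, as under (R1) or (R2), the correction $g_k$ is unnecessary and the last paragraph applies directly to $h_k$.

**Proof of Lemma 2.** Under (R3), eventually $\beta_n=\beta^\star$, so $u=0$ and the two objectives coincide.

Otherwise $\ell$ is bounded. Say that functions converge *boundedly* if they converge pointwise and share a finite bound. The functions $\delta_n=\ell(\cdot\,;\beta_n)-\ell(\cdot\,;\beta^\star)$ tend to zero boundedly, and hence so does $D(\cdot\,;\beta_n)$. By (1), the rewards $r_n=r-\lambda u(\cdot\,;\beta_n,\sigma_n)$ tend to $r$ boundedly, say with $|r_n|,|r|\le C$.

Let $P^\pi_t$ be the physical law of $(s_0,a_0,\dots,s_t,a_t)$ under $\pi$. Both systems use the same initial law and the same policy. The law of this path in the twin therefore has density $\exp\sum_{i<t}\delta_n(s_i,a_i,s_{i+1})$ with respect to $P_t^\pi$, and so

$$\tilde J(\pi;\beta_n,\sigma_n)-J(\pi)=\sum_{t\ge0}\gamma^t\int Z_{n,t}\,\mathrm dP^\pi_t,$$

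where

$$Z_{n,t}=e^{\sum_{i<t}\delta_n(s_i,a_i,s_{i+1})}\,r_n(s_t,a_t)-r(s_t,a_t).$$

The function $Z_{n,t}$ does not involve $\pi$, and for fixed $t$ it tends to zero boundedly. It follows that $e_{n,t}:=\sup_{\pi\in\Pi}\big|\int Z_{n,t}\,\mathrm dP^\pi_t\big|$ tends to zero:

- Under (R1), replacing $\pi$ by $\rho$ in the construction of $P^\pi_t$ gives one finite measure $P^\rho_t\ge P^\pi_t$. Thus $e_{n,t}\le\int|Z_{n,t}|\,\mathrm dP^\rho_t\to0$.
- Under (R2), $\delta_n\to0$ uniformly by compactness. Hence $D(\cdot\,;\beta_n)$, $r_n-r$ and $Z_{n,t}$ also tend to zero uniformly.

Finally, $e_{n,t}\le2C$, because each integral is a difference of two expected rewards. Dominated convergence gives $\sum_t\gamma^te_{n,t}\to0$. ∎

### A.2 Proof of the Main Result

Write $\tilde J_n=\tilde J(\cdot\,;\hat\beta_n,\hat\pi_{n-1})$ and $\varepsilon_n=\sup_\Pi|\tilde J_n-J|$. By Lemmas 1 and 2, $\varepsilon_n\to0$ almost surely. Since $\hat\pi_n$ maximizes $\tilde J_n$,

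$$J(\pi^\star)\ge J(\hat\pi_n)\ge\tilde J_n(\hat\pi_n)-\varepsilon_n\ge\tilde J_n(\pi^\star)-\varepsilon_n\ge J(\pi^\star)-2\varepsilon_n.\qquad∎$$

## Appendix B: Proof of Theorem 2

This variant follows the pessimism argument of Yu et al. (2020) and ZXRC. We replace the Bolley-Villani inequality by an elementary one-sided bound in the style of Marton (1996).

Fix $\pi,\beta,s,a$ and write $V=V^\pi$. Let $P$ and $Q$ be the next-state laws under $\beta^\star$ and $\beta$, and let $X=\mathrm dP/\mathrm dQ$. The function $\psi(x)=x\log x-x+1$ satisfies $\psi(1)=\psi'(1)=0$ and $\psi''(x)=1/x$, so $2\psi(x)\ge(1-x)_+^2$. Also $\mathbb E_Q[\psi(X)]=D(s,a;\beta)$. Since $V\ge0$, the Cauchy-Schwarz and Jensen inequalities give

$$\mathbb E_Q[V]-\mathbb E_P[V]\le\mathbb E_Q[V(1-X)_+]\le\sqrt{2\,\mathbb E_Q[V^2]\,D(s,a;\beta)}\le u(s,a;\beta,\pi).$$

As $\lambda\ge\gamma$, the Bellman equation yields

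$$V(s)=\int\big(r+\gamma\,\mathbb E_P[V]\big)\,\pi(\mathrm da\mid s)\ge\int\big(r-\lambda u+\gamma\,\mathbb E_Q[V]\big)\,\pi(\mathrm da\mid s).$$

All terms are bounded, so iterating and integrating against $\mu_0$ gives $J(\pi)\ge\tilde J(\pi;\beta,\pi)$. Hence

$$J(\pi^\star)\ge J(\hat\pi_n)\ge\tilde J(\hat\pi_n;\hat\beta_n,\hat\pi_n)\ge\tilde J(\pi^\star;\hat\beta_n,\pi^\star).$$

The right side tends to $J(\pi^\star)$ almost surely, by Lemma 1 and by Lemma 2 for the dominated class $\{\pi^\star\}$. ∎

## Appendix C: Verification of the Counterexamples

**Example of Section 6.1.** The physical states are independent and uniform, whatever the actions. In the twin, $\xi'\sim N(\beta m(x),1)$, and independently $x'$ has density $1+a\beta^2T$. Hence $D=\frac12\beta^2m(x)^2+a\kappa(\beta)$ with $0\le\kappa(\beta)<\infty$. Both value functions are constant, so $u$ is a positive multiple of $\sqrt D$. Action 1 is therefore always a maximizer in the calibration step, and we break ties in its favor. The observed transitions are then stationary and 1-dependent.

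Direct calculation gives $\mathbb E[m^2]=18$ and $\mathbb E|T|\le2$. With $v=a\beta^2T(x')\ge-\frac3{16}$,

$$\big|\partial_\beta^2\ell+m(x)^2\big|=\frac{2a\,|T(x')|\,|1-v|}{(1+v)^2}\le4|T(x')|.$$

At $\beta=0$ we have $\ell=0$ and $\partial_\beta\ell=m(x)\xi'$, which has mean zero. So both derivatives have integrable bounds on $\mathbb B$, and $\mathbb E[\partial^2_\beta\ell]\le-10$. These are conditions (e–g) of ZXRC. Taylor's theorem gives

$$\ell\le\beta m(x)\xi'+\tfrac12\beta^2\big(4|T(x')|-m(x)^2\big).$$

Taking expectations yields $\mathcal L(\beta)\le-5\beta^2$, and averaging along the trajectory yields Assumption 1(d). The remaining conditions follow.

The derivative of the sample log-likelihood at zero is $\sum_{i\le n}m(x_{i-1})\xi_i$, which is almost surely nonzero. Thus $\hat\beta_n\ne0$. In the twin, $\pi_0$ keeps $x$ uniform and has a finite expected penalty. Under $\pi_1$, the density of $x_1$ is at least $\frac14\hat\beta_n^2x^{-3/4}$, while $u\ge3|\hat\beta_n|x^{-1/4}$, so the expected penalty is infinite. Hence $\hat\pi_n=\pi_0$. ∎

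**Example of Section 6.2.** The physical states are independent Bernoulli($p$) variables. So $J(\pi_0)=2/(1-\gamma)$, and $J(\pi_a)=1/(1-\gamma)$ for $a>0$. The maximum in the optimization step is attained, because $\tilde J(\pi_a;\beta,\sigma)$ is continuous in $a\in(0,1]$ and constant for small $a>0$.

Start from $\hat\beta_0=0$. While only action 0 has been used, the likelihood is even in $\beta$. Choose $\hat\beta_n\ge0$ when $s_n=1$, and $\hat\beta_n\le0$ otherwise. Then $(1-s_n)\varphi(a,\hat\beta_n)=0$ for every $a$, so all calibration actions tie and we may use action 0 forever. The average log-likelihood becomes

$$\bar s_n\log(p+\beta^2)+(1-\bar s_n)\log(1-p-\beta^2),\qquad \bar s_n=\tfrac1n\textstyle\sum_{i=1}^n s_i.$$

It converges uniformly to a function maximized only at zero, so Assumption 1 holds.

Almost surely, the centered random walk $n(\bar s_n-p)$ crosses zero upward infinitely often. At such a time, $s_n=1$ and $\hat\beta_n>0$. Suppose that $\hat\pi_{n-1}=\pi_0$ at that time. Since $V^{\pi_0}=2/(1-\gamma)$ and $D\le\log4$, the penalty $\lambda u$ is at most a constant $K$ independent of $p$. For $a=\hat\beta_n$, the twin under $\pi_a$ is in state 1 at time 1 with probability at least $3/16$. Consequently, if $p$ is small enough,

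$$\tilde J(\pi_a;\hat\beta_n,\pi_0)\ge\frac{3\gamma}{16p}-\frac K{1-\gamma}>\frac2{1-\gamma}\ge\tilde J(\pi_0;\hat\beta_n,\pi_0).$$

So at every such time, at least one of $\hat\pi_{n-1}$ and $\hat\pi_n$ differs from $\pi_0$. ∎
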